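\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[hmargin=2.5cm,vmargin=3.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Rem}[Def]{Remark}
\theoremstyle{plain}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}

\newcommand{\dfn}{\mathrel{\dot{=}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\gr}[1]{\mathfrak{#1}}
\newcommand{\cv}[1]{\mathbf{#1}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Sp}{\mathrm{Sp}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}

\title[Spurious attractors in periodic tracking]{Spurious attractors in periodic trajectory tracking on compact Lie groups}
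\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the attractors of Ara\'ujo's feedback, built on the adjoint character, for tracking periodic trajectories of bracket-generating, left-invariant driftless systems on a compact connected Lie group $G$. It succeeds from a set of initial states of positive measure exactly when $G$ is semisimple and the reference trajectory is regular. In that case almost every tracking error converges to a central element, unless $G$ has a simple factor of type $B_n$ ($n \geq 2$), $C_{2k}$, $F_4$ or $G_2$. Each adjoint group of these types has exactly one spurious attracting conjugacy class, which we call its \emph{trap}. On $\SO(2n+1)$, for regular references of short period and moderate anisotropy, the fraction of initial states captured by the trap tends to $1/2$ as $n \to \infty$. Finally, for semisimple $G$ and regular references, we give an explicit combination of characters whose feedback succeeds almost surely.
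\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the global behavior of the feedback law proposed by Ara\'ujo~\cite{araujo} for tracking a periodic trajectory of a driftless system on a compact connected Lie group $G$. His law, which adapts a construction on $\SU(n)$ by Silveira, Pereira da Silva and Rouchon~\cite{spr}, makes the function $V = \tr \Ad$ increase along the tracking error. He proves that central points are local attractors of the error when $G$ is semisimple and the reference trajectory is regular. We ask for the converse: \emph{does anything else attract, and how much?} Since $V$ is defined in the same way on every group, one might expect a uniform answer. Instead it depends on the root lengths of $G$ and, for symplectic groups, on the parity of the rank.

Section~\ref{sec:setup} recalls the feedback and defines its probability of success. In Section~\ref{sec:conv} we show that, for regular references, every error converges to a critical point, and we give criteria for a set of critical points to attract almost nothing. One of them handles degenerate saddles, which do occur for $V$. In Section~\ref{sec:max} we find all the local maxima of $V$ on semisimple groups. A simple adjoint group has no local maximum other than the identity in types $A$, $D$, $E$ and $C_{2k+1}$. In types $B_n$ ($n \geq 2$), $C_{2k}$, $F_4$ and $G_2$ it has exactly one further class of them: respectively a real projective space, a quaternionic Grassmannian modulo an involution, the Cayley plane and the six-sphere. This leads to our main results, Theorems~\ref{thm:attr} and~\ref{thm:success}, which describe the attractors and characterize the groups and references for which the feedback succeeds almost surely.

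In Section~\ref{sec:size} we measure the spurious basins on large classical groups, for regular references whose period is short and whose Gramian is not too anisotropic. Such references exist for every bracket-generating system. With probability tending to one the outcome is decided by the sign of the trace of the initial error, so that on $\SO(2n+1)$ the feedback fails about half of the time (Theorem~\ref{thm:half}). Section~\ref{sec:repair} shows how to remove the spurious attractors by changing the character.

The function $V$ has been studied for other reasons. Serre~\cite{serre} determined its minimum; see~\cite{ggr} for proofs and~\cite{dmmv} for its critical values in the simply laced types. Our Lemma~\ref{lem:convex} is in the spirit of Serre's reduction of the number of variables, presented in~\cite[Appendix~B]{dmmv}. In rank two the local maxima can be seen in the pictures of~\cite{garibaldi}. In quantum control it is known that $|\tr|$ has no spurious maxima on the full unitary group, which is our type $A$, whereas higher characters of $\SU(2)$ and $\SU(3)$ do have them~\cite{whr}, and so does the real part of the trace on $\SU(n)$ for $n \geq 5$~\cite{dfs,bcc}. We are not aware of an earlier classification of the local maxima of $V$ in all types, nor of any global result on the feedback of~\cite{araujo} beyond the description of its $\omega$-limit points given there. For root systems and representations we refer to~\cite{bourbaki}; some standard facts are recalled in footnotes.

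\section{The tracking problem and its probability of success} \label{sec:setup}

Let $G$ be a nontrivial compact connected Lie group, with identity $e$, center $Z(G)$, Lie algebra $\gr{g}$ and Haar probability measure $\mu$. We fix an $\Ad$-invariant inner product on $\gr{g}$ and identify every tangent space with $\gr{g}$ by left translation. Thus gradients take values in $\gr{g}$, and the velocity of a curve $\cv{w}$ is written $\cv{w}^{-1}\cv{w}'$. Given $X_1, \ldots, X_m$ generating the Lie algebra $\gr{g}$, consider the system
\begin{align}
  \cv{x}' = \sum_{k=1}^m u_k X_k(\cv{x}) \label{eq:sys}
\end{align}
and a smooth $T$-periodic reference trajectory $(\cv{x}_r, u_1^r, \ldots, u_m^r)$ of it. Put
\begin{align*}
  Y_k(t) \dfn \Ad(\cv{x}_r(t))X_k, \qquad Q(t) \dfn \sum_{k=1}^m \langle Y_k(t), \cdot \rangle Y_k(t).
\end{align*}
A real-analytic function $f: G \to \R$ defines the feedback $u_k = u_k^r + \langle \nabla f(\cv{w}), Y_k \rangle$, where $\cv{w} \dfn \cv{x} \cdot \cv{x}_r^{-1}$ is the tracking error. Since $\cv{w}^{-1}\cv{w}' = \sum_k (u_k - u_k^r) Y_k$, the error solves
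\begin{align}
  \cv{w}^{-1}\cv{w}' = Q(t) \nabla f(\cv{w}). \label{eq:error}
\end{align}
This equation does not depend on the inner product, and $f$ is non-decreasing along its solutions. For $f = V \dfn \tr \Ad$ it is the equation of the auxiliary vector field $W$ of~\cite{araujo}. We write $F: G \to G$ for the diffeomorphism $\cv{w}(0) \mapsto \cv{w}(T)$, and $w_j \dfn \cv{w}(jT)$.

\begin{Def}
The \emph{basin} $\mathcal{B}(S)$ of $S \subset G$ is the set of those $w_0$ for which the solution of~\eqref{eq:error} with $\cv{w}(0) = w_0$ converges to a point of $S$. For $f = V$ we call $\mathsf{s} \dfn \mu(\mathcal{B}(e))$ the \emph{probability of success}.
\end{Def}

By invariance of $\mu$, the number $\mathsf{s}$ is also the measure of the set of initial states $\cv{x}(0)$ from which the feedback tracks $\cv{x}_r$. We define the \emph{Gramian} of the reference and the \emph{gain per period} by
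\begin{align*}
  \Gamma \dfn \int_0^T Q(t) \, \dd t, \qquad \eta \dfn \tr \Gamma = T \sum_{k=1}^m |X_k|^2.
\end{align*}
The range of $\Gamma$ is the span $\mathcal{V}$ of all the vectors $Y_k(t)$. The reference is \emph{regular}~\cite[Definition~4.1]{araujo} if $\mathcal{V} = \gr{g}$, that is, if $\Gamma$ is positive definite.

For a $\gr{g}$-valued function $\xi$ defined on one period let $\|\xi\|_Q^2 \dfn \int \langle Q\xi, \xi \rangle \, \dd t$. From $\|Q(t)\| \leq \eta/T$ and the Cauchy--Schwarz inequality we get
\begin{align}
  \int |Q\xi| \, \dd t \leq \sqrt{\eta} \, \|\xi\|_Q, \qquad \|\xi\|_Q \leq \sqrt{\eta} \, \sup |\xi|, \qquad \Big| \int Q\xi \, \dd t \Big| \leq \|\Gamma\|^{1/2} \|\xi\|_Q. \label{eq:CS}
\end{align}

\section{Some results on convergence} \label{sec:conv}

Let $\ell_j$ denote the length of a solution $\cv{w}$ of~\eqref{eq:error} over $[jT, (j+1)T]$.

\begin{Lem} \label{lem:ascent}
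If $\cv{x}_r$ is regular, there is $c > 0$ such that every solution satisfies
\begin{align*}
  f(w_{j+1}) - f(w_j) \geq c \left( \ell_j^2 + |\nabla f(w_j)|^2 \right).
\end{align*}
\end{Lem}
\begin{proof}
The left-hand side is $\gamma^2$, where $\gamma \dfn \|\nabla f(\cv{w})\|_Q$, and $\ell_j \leq \sqrt{\eta} \, \gamma$ by~\eqref{eq:CS}. If $L$ is a Lipschitz constant for $\nabla f$ then
\begin{align*}
  \langle \Gamma \nabla f(w_j), \nabla f(w_j) \rangle^{1/2} = \|\nabla f(w_j)\|_Q \leq \gamma + \sqrt{\eta} \, L \ell_j \leq (1 + \eta L) \gamma,
\end{align*}
and $\Gamma$ is positive definite.
\end{proof}

We shall use the following one-sided condition at a critical point $p$:
\begin{align}
  f(p) - f(w) \leq C |\nabla f(w)|^2 \quad \text{for some $C > 0$ and all $w$ near $p$}. \label{eq:L}
\end{align}
It holds at non-degenerate maxima. The proof of the next statement is the classical argument of \L{}ojasiewicz, in the discrete form of~\cite{ama}.

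\begin{Prop} \label{prop:conv}
If $\cv{x}_r$ is regular, every solution of~\eqref{eq:error} converges to a critical point $p$ of $f$. If~\eqref{eq:L} holds at $p$, the convergence is exponential.
\end{Prop}
\begin{proof}
The numbers $g_j \dfn \lim_i f(w_i) - f(w_j)$ decrease to $0$. If one of them vanishes, the solution is eventually constant by Lemma~\ref{lem:ascent}. Otherwise, \L{}ojasiewicz's gradient inequality\footnote{If $f$ is real-analytic near $q$, there are $\theta \in (0,1)$ and $C > 0$ such that $|f - f(q)|^\theta \leq C |\nabla f|$ near $q$~\cite{loj}. By compactness the same constants work near a whole level set.} gives $g_j^\theta \leq C |\nabla f(w_j)|$ for large $j$. By concavity and Lemma~\ref{lem:ascent},
\begin{align*}
  g_j^{1-\theta} - g_{j+1}^{1-\theta} \geq (1 - \theta) g_j^{-\theta} \cdot 2c \, \ell_j |\nabla f(w_j)| \geq 2c(1-\theta) C^{-1} \ell_j.
\end{align*}
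Hence $\sum \ell_j < \infty$ and the solution converges. In both cases the limit is critical, as Lemma~\ref{lem:ascent} gives $\nabla f(w_j) \to 0$. Under~\eqref{eq:L} we have $g_j \leq (C/c)(g_j - g_{j+1})$ for large $j$, so $g_j$ and $\ell_j \leq \sqrt{g_j/c}$ decay geometrically.
\end{proof}

\begin{Lem} \label{lem:null}
Let $K \subset G$ be a compact submanifold of fixed points of $F$. Suppose there is a smooth $\dd F$-invariant splitting $TG|_K = E^c \oplus E^s$ such that $TK \subsetneq E^c$, $\dd F$ is the identity on $E^c$, and $\dd F$ does not increase some smooth Euclidean norm on $E^s$. Then the set of points whose $F$-orbit converges exponentially to a point of $K$ is null.
\end{Lem}
\begin{proof}
Around any point of $K$ choose coordinates $(a,y,z)$ in which $K = \{y = 0, z = 0\}$ and such that, along $K$, the fields $\partial_a, \partial_y$ span $E^c$ and the fields $\partial_z$ form an orthonormal frame of $E^s$. There is at least one coordinate $y$. Put $\rho \dfn |(y,z)|$. On a small closed coordinate ball $U$, the Jacobian of $F$ differs by at most $C\rho$ from a matrix $\diag(I, I, J(a))$ with $\|J(a)\| \leq 1$. Choose $\epsilon > 0$ with $2C\epsilon \exp(2C\epsilon) < 1$ and consider the closed set
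\begin{align*}
  \Sigma \dfn \Big\{ w \ ; \ F^j(w) \in U \text{ for all } j \geq 0, \ \sum_{j \geq 0} \rho(F^j(w)) \leq \epsilon \Big\}.
\end{align*}
Let $w, \tilde{w} \in \Sigma$ and $\delta_j \dfn F^j(w) - F^j(\tilde{w})$. Integrating the Jacobian along segments we find
\begin{align*}
  \delta_{j+1} = \left( \diag(I, I, J_j) + R_j \right) \delta_j, \qquad \|J_j\| \leq 1, \qquad \sum_j \|R_j\| \leq 2C\epsilon.
\end{align*}
Thus $|\delta_j| \leq \exp(2C\epsilon) |\delta_0|$. The $y$-component of $\delta_j$ tends to $0$ and changes by at most $|R_j \delta_j|$ at each step, so that of $\delta_0$ has norm at most $2C\epsilon \exp(2C\epsilon) |\delta_0|$. If $w$ and $\tilde{w}$ have the same coordinates $(a,z)$, this forces $\delta_0 = 0$. By Fubini's Theorem $\Sigma$ is null.

Cover $K$ by the interiors of finitely many such balls. An orbit converging exponentially to a point of $K$ eventually enters one of the corresponding sets $\Sigma$, and preimages of null sets under $F$ are null.
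\end{proof}

At a critical point $p$ let $H_p: \gr{g} \to \gr{g}$ be the Hessian of $f$ and $h_p(\xi) \dfn \langle H_p \xi, \xi \rangle$. We call $p$ a \emph{second-order point} if $h_p \leq 0$. Item~(1) below is the usual avoidance of strict saddles (compare~\cite{lsjr}), while item~(2) deals with saddles that the Hessian does not detect.

\begin{Prop} \label{prop:saddles}
Let $\cv{x}_r$ be regular.
\begin{enumerate}
\item For almost every $w_0$ the limit of the solution is a second-order point of $f$.
\item Suppose that $f$ is a class function and that $K$ is a conjugacy class of second-order points $p$ which satisfy~\eqref{eq:L} and $\ker H_p \neq T_pK$. Then $\mathcal{B}(K)$ is null.
\end{enumerate}
\end{Prop}
\begin{proof}
At a critical point $p$ the differential $M \dfn \dd F_p$ is the time-$T$ map of $\xi' = Q(t) H_p \xi$, so it is the identity on $\ker H_p$. Apply Lemma~\ref{lem:ascent} to $w_0 = p \cdot \e^{s\xi}$, divide by $s^2$ and let $s \to 0$. For some $c_p \in (0,1)$ we obtain
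\begin{align}
  h_p(M\xi) - h_p(\xi) \geq 2c |H_p \xi|^2 \geq c_p |h_p(\xi)|, \quad \forall \xi \in \gr{g}. \label{eq:lin}
\end{align}

(1) If $h_p(\xi) > 0$ then $h_p(M^j \xi) \geq (1 + c_p)^j h_p(\xi)$, so $M$ has an eigenvalue of modulus greater than $1$. By the Center-Stable Manifold Theorem~\cite[Theorem~III.7]{shub}, $p$ has an open neighborhood such that the points whose forward orbit stays in it lie in a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover the critical points that are not second-order. The basin of that set is therefore contained in countably many preimages of null sets.

(2) For $p \in K$, inequality~\eqref{eq:lin} says that $M$ induces a strict contraction of $\gr{g}/\ker H_p$ in the norm $\sqrt{-h_p}$. Hence the range $E^s_p$ of $M - I$ is an invariant complement of $E^c_p \dfn \ker H_p$, and $M$ contracts it in that norm. The dimensions are constant along $K$ because $f$ is a class function, so the splitting is smooth. Also $T_pK \subset \ker H_p$, since $K$ consists of critical points. By Proposition~\ref{prop:conv} all the orbits in $\mathcal{B}(K)$ converge exponentially, and Lemma~\ref{lem:null} applies.
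\end{proof}

The same lemma shows that regularity cannot be dispensed with.

\begin{Prop} \label{prop:singular}
If $G$ is semisimple and $\cv{x}_r$ is not regular then $\mathsf{s} = 0$.
\end{Prop}
\begin{proof}
Take the negative of the Killing form as inner product, so that the Hessian of $V$ at $e$ is $-I$. Then $\dd F_e$ is the time-$T$ map of $\xi' = -Q(t)\xi$. It is the identity on $\mathcal{V}^\perp \neq 0$ and preserves $\mathcal{V}$. It strictly contracts $\mathcal{V}$, because $|\xi|$ is non-increasing and is constant over a period only if $Q\xi \equiv 0$, in which case $\xi$ is a constant vector of $\mathcal{V}^\perp$.

Suppose that $\cv{w}(t) \to e$, and let $\psi$ be the orthogonal projection of $\nabla V(\cv{w})$ onto $\mathcal{V}$. Then $\cv{w}^{-1}\cv{w}' = Q\psi$, and hence $\psi' = (-Q(t) + o(1))\psi$ in $\mathcal{V}$ as $t \to \infty$. The transition maps of this linear equation over successive periods tend to the strict contraction $\dd F_e|_{\mathcal{V}}$. Thus $\psi$ decays exponentially, and $\cv{w}$ converges exponentially. Now apply Lemma~\ref{lem:null} with $K = \{e\}$, $E^c = \mathcal{V}^\perp$ and $E^s = \mathcal{V}$.
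\end{proof}

\section{Local maxima of the adjoint character} \label{sec:max}

Let $G$ be semisimple and let $\TT$ be a maximal torus, with Lie algebra $\gr{t}$. We regard roots and weights as real linear forms on $\gr{t}$, so that\footnote{The coroot $\alpha^\vee \in \gr{t}$ satisfies $\alpha(\alpha^\vee) = 2$, and the reflection in $\ker \alpha$ is induced by a conjugation of $G$. If $\beta \neq \pm \alpha$ is a root not longer than $\alpha$ then $|\beta(\alpha^\vee)| \leq 1$. In a simply laced simple ideal every root counts as both long and short.}
\begin{align*}
  V(\e^\Theta) = \dim \gr{t} + \sum_{\alpha \text{ root}} \cos \alpha(\Theta), \quad \Theta \in \gr{t}.
\end{align*}
The next observation reduces the search for maxima to finitely many points, without any need to find the other critical points.

\begin{Lem} \label{lem:convex}
Let $f$ be a class function given on $\TT$ by a finite sum $f(\e^\Theta) = \sum_\lambda m_\lambda \cos \lambda(\Theta)$ over weights, with $m_\lambda = m_{-\lambda} \in \R$. Let $\alpha$ be a root such that $m_\alpha > 0$, and such that $|\lambda(\alpha^\vee)| \leq 1$ whenever $m_\lambda \neq 0$ and $\lambda \neq \pm \alpha$. If $\e^\Theta$ is a second-order point of $f$ then $\alpha(\Theta) \in 2\pi\Z$.
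\end{Lem}
\begin{proof}
Write $\Theta = \Theta_0 + s_0 \alpha^\vee$ with $\alpha(\Theta_0) = 0$, so that $\alpha(\Theta) = 2s_0$. The function $\phi(s) \dfn f(\e^{\Theta_0 + s\alpha^\vee})$ is even, by the reflection in $\ker \alpha$. The weights $\pm \alpha$ contribute $2m_\alpha \cos 2s$ to it, and the others contribute a trigonometric polynomial of degree at most one. Therefore $\phi(s) = P(\cos s)$ for a quadratic polynomial $P$ with $P'' = 8m_\alpha$. If $\sin s_0 \neq 0$, then $\phi'(s_0) = 0$ gives $P'(\cos s_0) = 0$, and $\phi''(s_0) = 8m_\alpha \sin^2 s_0 > 0$. This is impossible at a second-order point.
\end{proof}

Below, $\Sp(n)$ is the group of unitary quaternionic $n \times n$ matrices, and $\mathrm{Gr}_k(\mathbb{H}^n)$ is the Grassmannian of quaternionic $k$-planes.

\begin{Prop} \label{prop:table}
Let $G$ be simple with trivial center. In types $A$, $D$, $E$ the only second-order point of $V$ is $e$. In the other types every second-order point is either $e$ or belongs to the following conjugacy class $K$:
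\begin{align*}
  \begin{array}{l|l|l|c}
    \text{type} & \text{element of } K & K & V(K) \\ \hline
    B_n, \ n \geq 2 & \diag(1, -I_{2n}) & \R\mathrm{P}^{2n} & n(2n-3) \\
    C_n, \ n = 2k \geq 4 & \pm \diag(I_k, -I_k) & \mathrm{Gr}_k(\mathbb{H}^{2k})/\Z_2 & n \\
    F_4 & \text{order $2$, centralizer } \mathrm{Spin}(9) & \mathbb{O}\mathrm{P}^2 & 20 \\
    G_2 & \text{order $3$, centralizer } \SU(3) & S^6 & 5 \\ \hline
    C_n, \ n = 2k+1 \geq 3 & \pm \diag(I_{k+1}, -I_k) & \mathrm{Gr}_k(\mathbb{H}^{2k+1}) & n + 2
  \end{array}
\end{align*}
Condition~\eqref{eq:L} holds at $e$ and at every point of $K$. Moreover:
\begin{enumerate}
\item In the first four lines $K$ has a neighborhood $U$ such that $V < V(K)$ and $\nabla V \neq 0$ on $U \setminus K$. The same is true of the class $\{e\}$ in every type.
\item In the last line no $p \in K$ is a local maximum, and $h_p$ vanishes on a vector outside $T_pK$.
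\end{enumerate}
\end{Prop}
\begin{proof}
A point of $G$ close to the class of $t_0 \in \TT$ is conjugate to a point of $\TT$ close to $t_0$.\footnote{This follows by compactness, since every class meets $\TT$ in one orbit of the Weyl group. The gradient of a class function at a point of $\TT$ is fixed by $\Ad(\TT)$, hence lies in $\gr{t}$.} So it suffices to check~\eqref{eq:L} and~(1) on $\TT$. Both follow if $t_0 = \e^\Theta$ is critical and the Hessian of $V|_\TT$ there, namely
\begin{align*}
  h(\xi) = -\sum_\alpha \cos \alpha(\Theta) \, \alpha(\xi)^2, \quad \xi \in \gr{t},
\end{align*}
is negative definite. This is the case at $e$.

Let $\e^\Theta \neq e$ be a second-order point. By Lemma~\ref{lem:convex}, $\alpha(\Theta) \in 2\pi\Z$ for every long root $\alpha$. In types $A$, $D$, $E$ this makes $\e^\Theta$ central, a contradiction. In the other types the long roots span $\gr{t}^*$, so a point with this property is fixed by reflections that fix no nonzero vector of $\gr{t}$, and is automatically critical. We go through these points, using the standard coordinates $\Theta = (\theta_i)$.

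\emph{Type $B_n$.} The long roots are $\pm\theta_i \pm \theta_j$ and the short ones are $\pm\theta_i$. The only possibility is $\theta_i \equiv \pi$ modulo $2\pi$ for all $i$. Then $V = n + 2n(n-1) - 2n$, and $h(\xi) = -(4(n-1) - 2)\sum \xi_i^2$ is negative definite.

\emph{Type $F_4$.} The long roots are $\pm\theta_i \pm \theta_j$ and the short ones are $\pm\theta_i$ and $\frac{1}{2}(\pm\theta_1 \pm \cdots \pm \theta_4)$. The long roots generate a subgroup of index $4$ in the root lattice, so there are three possibilities. They are $\Theta = 2\pi(1,0,0,0)$ and $\Theta = \pi(1,1,1,\pm 1)$, and they are conjugate because the Weyl group is transitive on short roots. At the first one the cosine is $-1$ on the sixteen half-sums and $1$ on the other roots, which form a system of type $B_4$. Thus $V = 4 + 32 - 16$ and $h(\xi) = -(12 + 2 - 4)\sum \xi_i^2$.

\emph{Type $G_2$.} The long roots generate a subgroup of index $3$ containing no short root. There are two possibilities, inverse to each other, and conjugate because $-1$ belongs to the Weyl group. The cosine is $-1/2$ on the short roots, so $V = 2 + 6 - 3$. Since $\sum_{\text{long}} \alpha^2 = 3 \sum_{\text{short}} \alpha^2$, we get $h = -\frac{5}{2} \sum_{\text{short}} \alpha^2$.

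\emph{Type $C_n$.} We work in $\Sp(n)$. The long roots are $\pm 2\theta_i$ and the short ones are $\pm\theta_i \pm \theta_j$. With $c_i \dfn \cos \theta_i$ and $S \dfn \sum c_i$,
\begin{align*}
  V = 2S^2 + 2\sum_i c_i^2 - n, \qquad \frac{\partial V}{\partial \theta_i} = -4(S + c_i) \sin \theta_i.
\end{align*}
At our point each $c_i$ is $\pm 1$, and both signs occur. There $h(\xi) = -4\sum_i (1 + c_i S) \xi_i^2$, so $|S| \leq 1$. If $n$ is even then $S = 0$, $V = n$ and $h$ is negative definite.

If $n = 2k+1$ we may assume, after multiplying by $-I$ and permuting, that $\theta_i = 0$ for $i \leq k+1$ and $\theta_j = \pi$ for $j > k+1$. Then $h$ vanishes on the directions $\partial/\partial\theta_j$, and these are not tangent to $K$ because $K$ is orthogonal to $\TT$. At nearby points write $c_i = 1 - a_i$ and $c_j = b_j - 1$, and let $a \dfn \sum a_i$, $b \dfn \sum b_j$. Then
\begin{align*}
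  V - (n+2) = -8a + 2(a-b)^2 + 2\sum_i a_i^2 + 2\sum_j b_j^2.
\end{align*}
This is positive when $a = 0 < b$, which completes the proof of~(2). It also gives
\begin{align*}
  (n + 2) - V \leq 8a \leq 4\sum_{i \leq k+1} \theta_i^2,
\end{align*}
while $|\partial V/\partial \theta_i| \geq |\theta_i|$ near the point for $i \leq k+1$. This proves~\eqref{eq:L}.
\end{proof}

\begin{Def}
The class $K$ in the first four lines of the table is the \emph{trap} of the corresponding group. For semisimple $G$ write $G/Z(G) = G_1 \times \cdots \times G_s$ with simple factors, and let $\pi_i: G \to G_i$ be the projections. We denote by $\mathcal{M}$ the set of $w \in G$ such that each $\pi_i(w)$ is either the identity or a point of the trap of $G_i$.
\end{Def}

Since $V$ is the sum of the adjoint characters of the $G_i$, Proposition~\ref{prop:table} says that $\mathcal{M}$ is the set of local maxima of $V$. It is a finite union of conjugacy classes and contains $Z(G)$. Note that~\eqref{eq:error} need not split along the factors, as $Q(t)$ may couple them.

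\begin{Thm} \label{thm:attr}
Let $G$ be semisimple, $\cv{x}_r$ regular and $f = V$. For almost every initial condition the tracking error converges exponentially to a point of $\mathcal{M}$. Conversely, the basin of each conjugacy class $K \subset \mathcal{M}$ contains a neighborhood of $K$ that depends neither on the system nor on the regular reference.
\end{Thm}
\begin{proof}
If $w$ is a second-order point of $V$, each $\pi_i(w)$ is a second-order point for $G_i$. So the second-order points form finitely many classes, and they satisfy~\eqref{eq:L}, which is preserved under sums over the factors. If such a class $K$ is not contained in $\mathcal{M}$, one of its projections is in the last line of the table. Then $h_p$ vanishes on a vector outside $T_pK$, and this vector lies in $\ker H_p$ because $h_p \leq 0$. The first assertion follows from Propositions~\ref{prop:conv} and~\ref{prop:saddles}.

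For the second we argue as in~\cite[Theorem~4.6]{araujo}. By Proposition~\ref{prop:table}(1), a class $K \subset \mathcal{M}$ has a compact neighborhood $U$ such that $V < V(K)$ and $\nabla V \neq 0$ on $U \setminus K$. A solution starting in the neighborhood $\{w \in U \ ; \ V(w) > \max_{\partial U} V\}$ of $K$ never reaches $\partial U$. It converges to a critical point in $U$, hence to a point of $K$.
\end{proof}

We call $\mathsf{t} \dfn \mu(\mathcal{B}(\mathcal{M} \setminus Z(G)))$ the \emph{probability of being trapped}.

\begin{Thm} \label{thm:success}
Let $G$ be compact and connected, and $f = V$. Then $\mathsf{s} > 0$ if and only if $G$ is semisimple and $\cv{x}_r$ is regular. In that case
\begin{align*}
  \mathsf{s} = \frac{1 - \mathsf{t}}{|Z(G)|}.
\end{align*}
Here $\mathsf{t} = 0$ if $G$ has no simple factor of type $B_n$ $(n \geq 2)$, $C_{2k}$, $F_4$ or $G_2$. Otherwise $\mathsf{t}$ is bounded below by a positive constant depending only on $G$.

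In particular, $\mathsf{s} = 1$ if and only if $\cv{x}_r$ is regular and $G$ is a product of simple adjoint groups of types $A_n$, $D_n$, $E_6$, $E_7$, $E_8$ and $C_{2k+1}$.
\end{Thm}
\begin{proof}
For $z \in Z(G)$ we have $\nabla V(z \cdot w) = \nabla V(w)$, hence $\mathcal{B}(z) = z \cdot \mathcal{B}(e)$. These sets are disjoint and all have measure $\mathsf{s}$. If $G$ is not semisimple there are infinitely many of them, so $\mathsf{s} = 0$. The rest follows from Proposition~\ref{prop:singular} and Theorem~\ref{thm:attr}.
\end{proof}

\section{Size of the spurious basins: orthogonal and symplectic groups} \label{sec:size}

Theorem~\ref{thm:success} leaves room for $\mathsf{t}$ to be negligible on large groups. We now show that, for a wide class of references, this happens for the symplectic traps but not for the orthogonal ones. The \emph{anisotropy} of the reference is the ratio of the largest eigenvalue of $\Gamma$ to their mean:
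\begin{align*}
  \kappa \dfn \|\Gamma\| \dim \gr{g} / \eta \geq 1.
\end{align*}
That regular loops always exist goes back to Coron~\cite{coron} and Sontag~\cite{sontag}. We need them with control on $\kappa$.

\begin{Prop} \label{prop:exist}
For every $T > 0$ and $x_\infty \in G$, system~\eqref{eq:sys} has a regular $T$-periodic trajectory with $\cv{x}_r(0) = x_\infty$. If $\gr{g}$ is simple, it can be chosen with $\kappa < 2$.
\end{Prop}
\begin{proof}
Let $Q_g \dfn \sum_k \langle \Ad(g)X_k, \cdot \rangle \Ad(g)X_k$ and $\bar{Q} \dfn \int Q_g \, \dd\mu(g)$. The range of $\bar{Q}$ is an ideal containing every $X_k$, so $\bar{Q}$ is positive definite. It is scalar if $\gr{g}$ is simple, by Schur's Lemma. By Carath\'eodory's Theorem $\bar{Q}$ is a finite convex combination $\sum \beta_i Q_{g_i}$. By the Chow--Rashevskii Theorem there is a loop based at $x_\infty$, made of finitely many integral arcs of the fields $\pm X_k$, which has every $g_i$ among its vertices. Run through the arcs in total time $\epsilon T$, with a speed vanishing to infinite order at their ends, and rest at $g_i$ for a time $(1 - \epsilon)\beta_i T$. This gives a smooth $T$-periodic trajectory, and $\Gamma/T \to \bar{Q}$ as $\epsilon \to 0$.
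\end{proof}

In the rest of this section $G$ is either $\SO(N)$ with $N$ odd, or $\Sp(N/2) \subset \mathrm{U}(N)$ with $N$ divisible by $4$. We use the Frobenius norm of complex $N \times N$ matrices. For each $N$ we are given a system~\eqref{eq:sys} and a regular reference, and we assume that
\begin{align}
  \eta \leq 1/N, \qquad \kappa = o(\sqrt{N}) \quad \text{as } N \to \infty. \label{eq:hyp}
\end{align}
By Proposition~\ref{prop:exist} this can be arranged for any choice of systems, by taking the periods small.

\begin{Thm} \label{thm:half}
Assume~\eqref{eq:hyp} and let $f = V$. For all initial errors $w_0$ outside a set whose measure tends to $0$ as $N \to \infty$, the following holds. If $\tr w_0 > 0$, the error converges to $I$. If $\tr w_0 < 0$, it converges to a point of the trap in the orthogonal case, and to $-I$ in the symplectic case. Consequently $\mathsf{s} \to 1/2$ in both cases, while
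\begin{align*}
  \mathsf{t} \to 1/2 \ \text{ on } \SO(N), \qquad \mathsf{t} \to 0 \ \text{ on } \Sp(N/2).
\end{align*}
\end{Thm}

The proof depends on two lemmas. Let $\tau(w) \dfn \tr w$. With the upper sign in the orthogonal case we have $V = \frac{1}{2}(\tau^2 \mp \tr w^2)$, hence
\begin{align*}
  \nabla V = \tau A + B, \qquad A \dfn \nabla \tau = \tfrac{1}{2}(w^{-1} - w), \qquad B \dfn \mp \tfrac{1}{2}(w^{-2} - w^2).
\end{align*}
The maps $A$ and $B$ are bounded by $\sqrt{N}$ and have Lipschitz constants $1$ and $2$. Write $\Gamma = \beta P$ with $\beta \dfn \eta/\dim \gr{g}$, so that $\tr P = \dim \gr{g}$ and $\|P\| = \kappa$, and set $\langle X, Y \rangle_P \dfn \langle PX, Y \rangle$. Fix $\delta \in (0,1)$, and call $w$ \emph{good} if at $w$
\begin{align*}
  N/3 \leq |A|_P^2 \leq N, \qquad |B|_P^2 \leq N, \qquad |\langle A, B \rangle_P| \leq \delta N/24.
\end{align*}

We use two known facts about Haar measure on these groups. First, $\tau$ converges in law to a standard Gaussian, and the mean of $\tr w^i$ stays bounded for each fixed $i$~\cite{ds,hr}. Second, an $L$-Lipschitz function has variance at most $CL^2/N$, with $C$ universal~\cite[Theorem~5.17]{meckes}.

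\begin{Lem} \label{lem:good}
Fix $R > 0$. With probability tending to $1$, a Haar distributed $w_0$ is such that every $w \in G$ with $|w - w_0| \leq R\sqrt{\kappa}$ is good.
\end{Lem}
\begin{proof}
The maps $A$, $B$ commute with conjugation, and the average of the conjugates of $P$ under $\Ad(G)$ is the identity. So $|A|_P^2$, $|B|_P^2$ and $\langle A, B \rangle_P$ have the same means as
\begin{align*}
  |A|^2 = \tfrac{1}{2}(N - \tr w^2), \qquad |B|^2 = \tfrac{1}{2}(N - \tr w^4), \qquad \langle A, B \rangle = \mp \tfrac{1}{2}(\tr w - \tr w^3).
\end{align*}
They are $4\kappa\sqrt{N}$-Lipschitz, so their variances are $O(\kappa^2) = o(N)$. Divided by $N$, they therefore converge in probability to $1/2$, $1/2$ and $0$. When $w_0$ is replaced by $w$, the vectors $A$ and $B$ change by at most $2R\kappa = o(\sqrt{N})$ in the norm $|\cdot|_P$, and the claim follows.
\end{proof}

\begin{Lem} \label{lem:step}
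Let $\sigma^2 \dfn \beta N$ and $\tau_j \dfn \tau(w_j)$. For $N$ large in terms of $\delta$, the following holds. If $w_j$ is good and $\delta \leq |\tau_j| \leq 2\sqrt{N}$, then $\tau_{j+1}$ has the same sign as $\tau_j$, and
\begin{align*}
  (1 + \sigma^2/4)|\tau_j| \leq |\tau_{j+1}| \leq 3\sqrt{N}, \qquad |w_{j+1} - w_j| \leq \frac{416}{\delta} \sqrt{\frac{\kappa}{N}} \left( |\tau_{j+1}| - |\tau_j| \right).
\end{align*}
\end{Lem}
\begin{proof}
All functions are evaluated along $\cv{w}$ on $[jT, (j+1)T]$, and the index $j$ marks values at $w_j$. Put $q \dfn |\tau_j| + 1$, so that $q \leq 3\sqrt{N}$ and $q \leq 2|\tau_j|/\delta$. Note that $\sigma^2 \leq 1/\dim \gr{g}$ by~\eqref{eq:hyp}. Goodness gives
\begin{align*}
  \sigma^2/3 \leq \|A_j\|_Q^2 \leq \sigma^2, \qquad \|B_j\|_Q \leq \sigma, \qquad \Big| \int \langle QA_j, B_j \rangle \, \dd t \Big| \leq \delta\sigma^2/24.
\end{align*}
Since $\tau' = \langle QA, \tau A + B \rangle$, we have $|\tau'| \leq (\eta N/T)(|\tau| + 1)$. By Gr\"onwall's inequality $|\tau| + 1 \leq 3q$ throughout the period.

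Let $\gamma \dfn \|\nabla V\|_Q$. By~\eqref{eq:CS} we have $\ell_j \leq \sqrt{\eta}\,\gamma$, and so $\|A - A_j\|_Q \leq \eta\gamma$ and $\|B - B_j\|_Q \leq 2\eta\gamma$. Therefore $\gamma \leq 3q(\sigma + 2\eta\gamma)$. As $6q\eta \leq 18/\sqrt{N} \leq 1/4$ for large $N$, we conclude that
\begin{align}
  \gamma \leq 4q\sigma, \qquad \eta\gamma \leq 12\sigma/\sqrt{N} = 12\sqrt{\beta}. \label{eq:gamma}
\end{align}
Thus $A - A_j$ and $B - B_j$ are $o(\sigma)$ in the seminorm $\|\cdot\|_Q$, and
\begin{align*}
  |\tau - \tau_j| \leq \|A\|_Q \, \gamma \leq 8q\sigma^2 = o(|\tau_j|),
\end{align*}
where the small terms depend only on $N$ and $\delta$. In particular $\tau$ keeps its sign and $|\tau_{j+1}| \leq 3\sqrt{N}$. Integrating $\tau'$ and using $|\tau_j| \geq \delta$,
\begin{align*}
  |\tau_{j+1}| - |\tau_j| \geq \left( \tfrac{1}{3} - o(1) \right) \sigma^2 |\tau_j| - \left( \tfrac{\delta}{24} + o(1) \right) \sigma^2 \geq \tfrac{1}{4} \sigma^2 |\tau_j|.
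\end{align*}
Finally, $w_{j+1} - w_j = w_j \int Q\nabla V \, \dd t + \int (\cv{w} - w_j) Q\nabla V \, \dd t$. By~\eqref{eq:CS} and~\eqref{eq:gamma},
\begin{align*}
  |w_{j+1} - w_j| \leq \sqrt{\kappa\beta}\,\gamma + \ell_j^2 \leq 13\sqrt{\kappa\beta}\,\gamma \leq 52\sqrt{\frac{\kappa}{N}}\, q\sigma^2 \leq \frac{104}{\delta}\sqrt{\frac{\kappa}{N}}\, \sigma^2 |\tau_j|,
\end{align*}
and the last assertion follows from the previous inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Take $R \dfn 1248/\delta$ and let $w_0$ be as in Lemma~\ref{lem:good}, with $|\tau_0| \geq \delta$. We apply Lemma~\ref{lem:step} repeatedly, as long as $|\tau_j| \leq 2\sqrt{N}$. This is legitimate because its displacement bounds telescope to
\begin{align*}
  |w_{j+1} - w_0| \leq \frac{416}{\delta}\sqrt{\frac{\kappa}{N}} \cdot 3\sqrt{N} = R\sqrt{\kappa},
\end{align*}
so that each new point is good. Since $|\tau_j|$ grows geometrically, we reach some $j$ for which $|\tau_j| > 2\sqrt{N}$ and $\tau_j$ has the sign of $\tau_0$.

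At that moment $V > 3N/2$, whereas $V \leq N/2$ wherever $\tau = 0$. As $V$ never decreases, the trace of the limit is nonzero and has the sign of $\tau_0$. By Theorem~\ref{thm:attr} this limit lies in $\mathcal{M}$, except for a null set of $w_0$. In the orthogonal case $\mathcal{M}$ consists of $I$ and of a class of trace $2 - N$. In the symplectic case it consists of $\pm I$ and of a class of trace $0$. So the limit is as claimed, outside a set of measure at most $\mu\{|\tau| < \delta\} + o(1)$. Since $\tau$ is asymptotically a standard Gaussian and $\delta$ is arbitrary, the theorem follows.
\end{proof}

\begin{Rem}
We do not know whether the limit $1/2$ persists for all regular references, without~\eqref{eq:hyp}. For $F_4$ and $G_2$ we have only shown that $\mathsf{t}$ is bounded away from zero.
\end{Rem}

\section{A class function without spurious attractors} \label{sec:repair}

The traps arise because Lemma~\ref{lem:convex}, applied to $V$, only constrains the long roots. The short roots, on the other hand, always generate the root lattice, and this suggests a remedy. Almost global feedbacks are classically obtained from Morse functions with a single local maximum~\cite{kod}; what we add here is an explicit class function that serves the same purpose.

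Let $G$ be semisimple. For each simple factor take the irreducible representation whose highest weight is the highest short root, and let $\chi_0$ be the sum of their characters. The nonzero weights of $\chi_0$ are the short roots. For each nontrivial character $\omega$ of $Z(G)$ let $\chi_\omega$ be the character of the minuscule representation on which $Z(G)$ acts by $\omega$.\footnote{The weights that restrict to $\omega$ form a coset of the root lattice. Take as highest weight a shortest dominant element of this coset. Every weight $\lambda$ of the representation is then shortest in the coset, and $|\lambda \pm \alpha| \geq |\lambda|$ gives $|\lambda(\alpha^\vee)| \leq 1$ for all roots $\alpha$.} If $\Delta$ is the Laplacian of $G$, then $d(\chi) \dfn -\Delta\chi(e)$ is positive for each of these characters. We set
\begin{align*}
  V_* \dfn \frac{\chi_0}{2d(\chi_0)} + \sum_{\omega \neq 1} \frac{\operatorname{Re} \chi_\omega}{d(\chi_\omega)}.
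\end{align*}
When the center is trivial, this amounts to replacing the highest root by the highest short root in the definition of $V$.

\begin{Thm}
If $G$ is semisimple, $e$ is the only second-order point of $V_*$. If moreover $\cv{x}_r$ is regular, the feedback defined by $f = V_*$ makes the tracking error converge exponentially to $e$ for almost every initial state.
\end{Thm}
\begin{proof}
Lemma~\ref{lem:convex} applies to $V_*$ and to every short root. Since these generate the root lattice, every second-order point is central. For $z \in Z(G)$ we have $\chi_0(z \cdot w) = \chi_0(w)$ and $\chi_\omega(z \cdot w) = \omega(z)\chi_\omega(w)$. Hence, if $z \neq e$,
\begin{align*}
  \Delta V_*(z) = -\frac{1}{2} - \sum_{\omega \neq 1} \operatorname{Re} \omega(z) = \frac{1}{2} > 0,
\end{align*}
and $z$ is not a second-order point. At $e$ the character of a unitary representation $\varrho$ has Hessian $\xi \mapsto \tr \dd\varrho(\xi)^2 \leq 0$, which is definite for $\chi_0$. So $e$ is a non-degenerate maximum, and we conclude by Propositions~\ref{prop:conv} and~\ref{prop:saddles}(1).
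\end{proof}

\begin{thebibliography}{99}

\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{araujo} G. Ara\'ujo, \emph{Periodic trajectory tracking for control-affine driftless systems on compact Lie groups}, arXiv:1902.03058.

\bibitem{bcc} P. Birtea, I. Ca\c{s}u and D. Com\u{a}nescu, \emph{Constraint optimization and $SU(N)$ quantum control landscapes}, arXiv:2103.11132.

\bibitem{bourbaki} N. Bourbaki, \emph{Lie groups and Lie algebras}, Chapters 4--6 and 7--9, Springer, 2002 and 2005.

\bibitem{coron} J.-M. Coron, \emph{Global asymptotic stabilization for controllable systems without drift}, Math. Control Signals Systems 5 (1992), 295--312.

\bibitem{ds} P. Diaconis and M. Shahshahani, \emph{On the eigenvalues of random matrices}, J. Appl. Probab. 31A (1994), 49--62.

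\bibitem{dmmv} M. Dutour Sikiri\'c, D. A. Madore, P. Moustrou and F. Vallentin, \emph{Coloring the Voronoi tessellation of lattices}, arXiv:1907.09751.

\bibitem{dfs} P. de Fouquieres and S. G. Schirmer, \emph{Quantum control landscapes: a closer look}, arXiv:1004.3492.

\bibitem{garibaldi} S. Garibaldi, \emph{Pictures of compact Lie groups (after Serre)}, arXiv:2211.00862.

\bibitem{ggr} S. Garibaldi, R. M. Guralnick and E. M. Rains, \emph{Invariant derivations and trace bounds}, J. \'Ec. polytech. Math. 12 (2025), 1229--1287.

\bibitem{hr} C. P. Hughes and Z. Rudnick, \emph{Mock-Gaussian behaviour for linear statistics of classical compact groups}, J. Phys. A 36 (2003), 2919--2932.

\bibitem{kod} D. E. Koditschek, \emph{The application of total energy as a Lyapunov function for mechanical control systems}, Contemp. Math. 97 (1989), 131--157.

\bibitem{lsjr} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, \emph{Gradient descent only converges to minimizers}, Conference on Learning Theory (2016), 1246--1257.

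\bibitem{loj} S. \L{}ojasiewicz, \emph{Ensembles semi-analytiques}, IH\'ES notes, 1965.

\bibitem{meckes} E. S. Meckes, \emph{The random matrix theory of the classical compact groups}, Cambridge University Press, 2019.

\bibitem{serre} J-P. Serre, \emph{On the values of the characters of compact Lie groups}, Oberwolfach Rep. 1 (2004), 666--667.

\bibitem{shub} M. Shub, \emph{Global stability of dynamical systems}, Springer, 1987.

\bibitem{spr} H. B. Silveira, P. S. Pereira da Silva and P. Rouchon, \emph{A time-periodic Lyapunov approach for motion planning of controllable driftless systems on $SU(n)$}, arXiv:0902.4437.

\bibitem{sontag} E. D. Sontag, \emph{Control of systems without drift via generic loops}, IEEE Trans. Automat. Control 40 (1995), 1210--1219.

\bibitem{whr} R.-B. Wu, M. A. Hsieh and H. Rabitz, \emph{The role of controllability in optimizing quantum dynamics}, arXiv:0910.4702.

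\end{thebibliography}

\end{document}
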